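\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}

\title{Counting Is Cheaper than Listing in Parallel Query Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Listing the triangles of a graph with $m$ edges on $p$ servers, in a constant number of rounds, requires load $\Omega(m/p^{2/3})$. We show that this bound does not extend to counting or detection. For every odd $k\ge3$, every constant $\gamma>0$ and $m^{\gamma}\le p\le m$, a randomized constant-round algorithm counts the answers of the $k$-cycle query exactly, on every input, with load $O(m/p^{2/k+\eps})$. Here $\eps>0$ is a small constant that depends on $k$ and $\gamma$. The same holds for every proper projection of the triangle query.

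The main tool is a coded version of the HyperCube algorithm, which sums an arbitrary polynomially bounded integer function over the answers of a join. On data that is skew-free with a polynomial margin, it needs polynomially fewer servers than HyperCube whenever the optimal fractional edge packing is unique and not integral. If an integral packing is optimal, no block-linear algorithm of this kind can improve on HyperCube. We also count odd cycles in external memory with polynomially fewer I/Os than enumeration needs, for a tall cache of size between $m^{\gamma}$ and $m^{1-\gamma}$.
\end{abstract}

\section{Introduction}

The cost of a join on a large cluster is mostly the cost of moving data. The Massively Parallel Computation (MPC) model~\cite{BKS13} measures it by the number of rounds and by the \emph{load}, the largest amount of data that a server receives in a round. Beame, Koutris and Suciu~\cite{BKS16} began the worst-case analysis of this model. They proved that a full conjunctive query on relations of size $m$ needs load $\Omega(m/p^{1/\rho^*})$ on $p$ servers, where $\rho^*$ is the fractional edge cover number. They matched this bound for several families of queries, including cycles, and left queries with projections open.

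Many applications only need a count, a sum, or the set of tuples that take part in an answer. The lower bound says nothing about these tasks, because its proof counts the answers that one server can know. Still, for cyclic queries on sparse data, the known algorithms work by making each answer known somewhere.

For a concrete example, take the triangle query $R(x,y),S(y,z),T(x,z)$. The HyperCube algorithm hashes each variable into $p^{1/3}$ classes and sends each tuple to $p^{1/3}$ servers, for a load of $m/p^{2/3}$. If degrees are much smaller than $p^{1/3}$, it is cheaper to ship all paths of length two. If the relations are nearly dense, fast matrix multiplication is cheaper. Neither helps on a graph of degree $m^{1/3}$ when $p\le m$. To our knowledge, no earlier algorithm improves the worst-case exponent $2/3$ throughout this range, even for deciding whether a triangle exists.

In this paper we improve it. Our servers receive weighted sums of unrelated pieces of a relation and evaluate a polynomial on these sums. Suitable combinations of their results give exact counts.

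\medskip\noindent\textbf{Related Work.}
HyperCube is due to Afrati and Ullman~\cite{AU10}, and Suri and Vassilvitskii~\cite{SV11} used the same partitioning to count triangles. Its load on data without skew is governed by fractional edge packings~\cite{BKS13,BKS14}. After~\cite{BKS16}, the load $\tilde O(m/p^{1/\rho^*})$ was obtained for all joins of binary relations~\cite{KST22} and for acyclic joins~\cite{Hu21}. The $\kappa$-Join algorithm~\cite{FFK26} subsumes these exponents. All of these algorithms list the answers. Hu and Yi~\cite{HY20} study join-aggregate queries in a model that allows only semiring operations. Our algorithms use subtraction and fall outside that model.

Fast matrix multiplication speeds up distributed subgraph counting in dense graphs~\cite{CKK15}. For sparse graphs, the method of Alon, Yuster and Zwick~\cite{AYZ97} handles $m^{4/3}$ items even if the matrix multiplication exponent is~$2$. This is at least the total communication $mp^{1/3}$ of HyperCube whenever $p\le m$.

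We use two ideas from elsewhere. The first is to evaluate a low-degree polynomial on masked inputs and interpolate. It goes back to Beaver and Feigenbaum~\cite{BF90}, and appears in Lagrange coded computing~\cite{Yu19} and in the work of Cook and Mertz~\cite{CM24}. Batch codes~\cite{IKOS04} similarly use a code in place of replication. The second is to superimpose computations that arrange two shapes in different orders, as in the matrix multiplication algorithms of Sch\"onhage~\cite{Sch81} and Coppersmith~\cite{Cop82}. Alman and Vassilevska Williams~\cite{AVW26} recently exploited the sparsity of Sch\"onhage's identity to compute selected entries of a thin matrix product. Section~\ref{sec:heavy} uses the same property to save communication on the heavy part of a graph. The construction in Section~\ref{sec:skewfree} is, as far as we know, new. It handles polynomials of any fixed degree, and so it applies when all relations are arbitrarily sparse.

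\medskip\noindent\textbf{Our Contributions.}
In Section~\ref{sec:skewfree} we present the \emph{Coded HyperCube} algorithm for summing a function over the answers of any full conjunctive query. Suppose that the data is skew-free with a polynomial margin. If the optimal fractional edge packing is unique and not integral, the algorithm attains the load of HyperCube with polynomially fewer servers (Theorem~\ref{thm:general}). If an integral packing is optimal, no algorithm in the class that we call block-linear can do so (Proposition~\ref{prop:lower}). The optimal packing is unique for generic relation sizes, so for such sizes the two results decide when block-linear coding helps.

In Section~\ref{sec:worst} we remove the assumption on skew for odd cycles. For $m^\gamma\le p\le m$, we count the answers of $C_k$ through every input tuple in $O(1)$ rounds with load $O(m/p^{2/k+\eps})$ (Theorem~\ref{thm:cycles}). Together with the lower bound of~\cite{BKS16}, this separates counting from listing unconditionally. Section~\ref{sec:em} transfers the algorithm to external memory.

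Our algorithms are randomized. The improvements in the exponents are very small and the hidden constants are very large. We do not determine the optimal exponents.

\section{Background}

\subsection{The MPC Model}

The input is spread evenly over $p$ servers. In each round the servers compute locally and then exchange messages. Values come from a domain $[n]$, and we measure load in words of $O(\log n)$ bits. The query is fixed. ``With high probability'' means with probability $1-n^{-c}$ for any desired constant~$c$.

We describe algorithms in a form that also suits external memory. An \emph{$L$-plan of volume $V$} applies a constant number of steps to a list of records. A record has $O(1)$ words, and the list never has more than $O(V)$ records. A step is a sort, a segmented prefix sum, or a \emph{local step}. In a local step the records are partitioned by a key into groups of size $O(L)$, called \emph{jobs}, and each job is replaced by $O(L)$ records computed from it.

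We always have $V\le L^{O(1)}$. A plan can then rank records, sum values by key and look up values by key. It can also make a prescribed number of numbered copies of each record, by repeatedly splitting the requested number $L$ ways.

\begin{lemma}\label{lem:plan}
If $p\le L^{O(1)}$, an $L$-plan of volume $pL$ runs on $p$ servers in $O(1)$ rounds with load $O(L)$.
\end{lemma}
\begin{proof}
Keep the list evenly spread between steps. Sorting and prefix sums take $O(1)$ rounds with load $O(L)$~\cite{Goo99,GSZ11}. For a local step, sort by key and move each job to the server that holds its first record. Run the jobs, rank their outputs by a prefix sum, and spread them evenly.
\end{proof}

\subsection{Conjunctive Queries}

Let $q(x_1,\dots,x_k)=S_1,\dots,S_\ell$ be a full conjunctive query. We identify an atom with its set of variables. Relation $S_j$ has at most $m_j$ tuples, and we may assume that it is nonempty. For a set $U$ of variables and a vector $v$ indexed by variables, write
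\[
v(U)=\sum_{x_i\in U}v_i,\qquad v[U]=\prod_{x_i\in U}v_i .
\]
Let $\phi:[n]^k\to\Z$ be a function known to all servers, with $|\phi|\le n^{O(1)}$. The \emph{$\phi$-sum} of $q$ is the sum of $\phi(\ba)$ over all answers $\ba$. The $\phi$-sum \emph{grouped by $S_j$} gives, for each tuple of $S_j$, the sum over the answers that extend it. Counting is the case $\phi=1$. The cycle query is
\[
C_k=S_1(x_1,x_2),S_2(x_2,x_3),\dots,S_k(x_k,x_1).
\]

A \emph{fractional edge packing} is a vector $u\ge0$ on the atoms with $\sum_{j:x_i\in S_j}u_j\le1$ for every variable $x_i$. A variable is \emph{saturated} if equality holds. For weights $w_j>0$, linear programming duality gives
\begin{equation}\label{eq:lp}
\tau=\max_{u}\sum_j u_jw_j=\min\Big\{\sum_i v_i : v\ge0,\ v(S_j)\ge w_j\text{ for all }j\Big\}.
\end{equation}
A feasible $v$ is a \emph{cover}. Suppose that the optimal packing $u$ is unique. By strict complementarity~\cite{GT56}, there is an optimal cover $v$ with $v_i>0$ exactly for the saturated variables, and $v(S_j)=w_j$ exactly when $u_j>0$. We call such a cover \emph{strict}.

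\subsection{Previous Results}

Given \emph{shares} $p_i\ge1$, the input is \emph{skew-free for $(p_i)$} if, for every $j$ and $U\subseteq S_j$, each tuple over $U$ has at most $m_j/p[U]$ extensions in $S_j$. This property is preserved when the shares decrease.

Hashing the values of each $x_i$ independently and uniformly into $K_i$ classes cuts $S_j$ into $K[S_j]$ \emph{blocks}. We use the following form of the load analysis of~\cite{BKS14}, and prove it in Appendix~\ref{app:hash}.

\begin{lemma}\label{lem:hash}
If the input is skew-free for shares $p_i\ge K_i/2$, then with high probability every block of every $S_j$ has $O(\log^k n\cdot m_j/K[S_j])$ tuples.
\end{lemma}

HyperCube uses one server for each combination of classes. Let $m_j=n^{\mu_j}$, $L=n^\lambda$ and $w_j=\mu_j-\lambda$. With shares $n^{v_i}$ from an optimal cover, HyperCube has load $\tilde O(L)$ on $O(n^\tau)$ servers when the input is skew-free for these shares.

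For arbitrary inputs with relations of size $m$, listing the answers of $C_k$ in $O(1)$ rounds requires load $\Omega(m/p^{2/k})$ bits, and this is tight up to logarithmic factors~\cite{BKS16}.

\section{Algorithms for Data without Skew}\label{sec:skewfree}

In this section we prove the following result.

\begin{theorem}\label{thm:general}
Fix $q$ and constants $\mu_j>\lambda>0$. Let $m_j=n^{\mu_j}$, $L=n^\lambda$ and $w_j=\mu_j-\lambda$. Suppose that the optimal packing in~\eqref{eq:lp} is unique and not integral, and let $v$ be a strict cover. For every $\delta>0$ there is an $\eps>0$ such that, on inputs that are skew-free for $(n^{v_i+\delta})$, every $\phi$-sum can be computed with high probability in $O(1)$ rounds with load $O(L)$ on $O(n^{\tau-\eps})$ servers.
\end{theorem}

\subsection{Warmup: Two Triangle Instances}

We first describe the idea informally, for $R(x,y),S(y,z),T(x,z)$. Let a server be a pair of points $(\sigma_0,\sigma_1)$ in two copies of the plane $\F_Q^2$, and hash every value to a line. For the first instance, draw the lines of $x$ and $z$ in plane~$1$ and the line of $y$ in plane~$0$. A tuple is needed by the servers that lie on the lines of its values. The lines of $x$ and $z$ usually meet in one point, so the three tuples of a triangle meet on a whole line of servers.

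For a second, unrelated instance, exchange the two planes. In both instances a block of $R$ is named by one line in each plane. Hence the blocks of the two instances come in pairs $Y^0,Y^1$ that are needed by exactly the same servers. A server receives only the combination $\bar\sigma_0Y^0+\bar\sigma_1Y^1$, where $\bar\sigma$ is the first coordinate of $\sigma$. We treat $S$ in the same way, and send the blocks of $T$ unchanged.

Along the line of servers of a triangle in the first instance, $\sigma_0$ moves and $\sigma_1$ stays fixed. So the wanted block is the leading coefficient of what these servers hold. The number of triangles in three blocks can be written as a homogeneous polynomial, and a finite difference along the line recovers its value on the leading coefficients.

This solves two instances for the price of one, but wastes a factor $Q$ by using a line of servers in place of a point. To remove the waste, we take $r$ pairs of planes and make all $r$ moving points advance together. We then solve $G=2^r$ instances and pay the factor $Q$ only once. The load for $T$ has grown by a factor $G$. Since $T$ has weight $1/2$ in the optimal packing, adjusting the shares repairs this with only $G^{1/2}$ times as many servers. The net saving is about $2^{r/2}/Q$.

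\subsection{Designs}

Fix a vector $\eta\in\Z^k$ with $\sum_i\eta_i>0$. Call an atom $S_j$ \emph{balanced} if $\eta(S_j)=0$, and assume that some atom is balanced. In the warmup $\eta=(1,-1,1)$, and the balanced atoms are $R$ and $S$.

\begin{definition}
A \emph{design of degree $d$} has $G$ \emph{instances}, $P$ \emph{sites}, and for each variable a finite set $I_i$ and a number $s_i\ge1$. Write $I=\prod_i I_i$. The input of the design consists of integer vectors $Y_j^h[\bi]$, one for each atom $S_j$, instance $h$ and index $\bi\in I[S_j]$. Their length depends only on $j$. For $\bi\in I$, the notation $Y^h_j[\bi]$ refers to the restriction of $\bi$ to $S_j$. We require:
\begin{enumerate}
\item[(D1)] For a balanced atom $S_j$, each site stores $|I[S_j]|/s[S_j]$ fixed integer combinations of the vectors of that atom. For any other atom, each site stores $G\,|I[S_j]|/s[S_j]$ of its vectors unchanged.
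\item[(D2)] There is an integer $Z\ge1$ with the following property. For every $h$ and $\bi\in I$ one can fix some sites $\sigma$, integers $c_\sigma$, and one stored vector $X_{j,\sigma}$ per atom at each of these sites, so that
\begin{equation}\label{eq:decode}
Z\cdot F\big(Y^h_1[\bi],\dots,Y^h_\ell[\bi]\big)=\sum_\sigma c_\sigma\,F(X_{1,\sigma},\dots,X_{\ell,\sigma})
\end{equation}
for every input and every polynomial $F$ that is homogeneous of total degree $d$ in the entries of its balanced arguments.
\end{enumerate}
\end{definition}

For comparison, HyperCube with shares $s_i$ handles one instance on $\prod_i s_i$ sites.

\begin{lemma}\label{lem:design}
For all $d,r\ge1$ and every prime $Q>8dr^2$ there is a design of degree $d$ with
\[
G=2^r,\qquad \prod_i s_i\le P\le O(rQ\log Q)\prod_i s_i,\qquad |I|=Q^{O(r)} .
\]
If $\eta_i=0$ then $s_i=|I_i|=1$, and otherwise $G\le s_i\le|I_i|$. The constants depend only on $\eta$.
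\end{lemma}

\begin{proof}
Call $x_i$ \emph{positive} or \emph{negative} according to the sign of $\eta_i$. Let $a$ be the sum of the positive entries of $\eta$, and let $b=\sum_i\eta_i$. The absolute values of the negative entries sum to $a-b$.

\emph{Points.} A \emph{point} $\sigma$ has $r$ rows, and row $\rho$ has two \emph{cells} $\sigma_{\rho,0},\sigma_{\rho,1}\in\F_Q^a$. There are $Q^{2ar}$ points. The \emph{head} of a cell consists of its first $b$ coordinates. Let $e=(1,0,\dots,0)\in\F_Q^b$, and let $\Gamma$ be the quotient of $(\F_Q^b)^r$ by the line spanned by $(e,\dots,e)$. The \emph{syndrome} of $\sigma$ is the class in $\Gamma$ of
\[
\big(\operatorname{head}(\sigma_{\rho,0})+\operatorname{head}(\sigma_{\rho,1})\big)_{\rho\in[r]} .
\]
The instances are the strings $h\in\{0,1\}^r$. For instance $h$, the cell $(\rho,h_\rho)$ is \emph{moving}, and the other cell of row $\rho$ is \emph{fixed}.

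\emph{Indices.} An index in $I_i$ lists, for each row, $|\eta_i|$ affine functions $\F_Q^a\to\F_Q$. Constant functions are allowed. We choose one variable $x_*$ with $\eta_*\ne0$, and its index also contains an element of $\Gamma$. Each $I_i$ is a vector space, and $|I|=Q^{O(r)}$.

A point \emph{$h$-matches} an index of a positive variable if the listed functions vanish on the fixed cell of each row. For a negative variable they must vanish on the moving cell. For $x_*$, the syndrome of the point must also equal the listed element of $\Gamma$. If $\eta_i=0$, the only index always matches.

Exactly a fraction $1/Q$ of all affine functions vanish at a given cell. So for fixed $h$ and $\sigma$, exactly a fraction $1/s_i$ of $I_i$ matches, where $s_i=Q^{r|\eta_i|}$, with an extra factor $|\Gamma|=Q^{br-1}$ for $x_*$. Hence
\begin{equation}\label{eq:count}
\prod_i s_i=Q^{r(2a-b)}\,Q^{br-1}=Q^{2ar-1}.
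\end{equation}

\emph{Storage.} For an unbalanced atom, $\sigma$ stores all $Y_j^h[\bi]$ such that $\sigma$ $h$-matches every component of $\bi$. This is the number of vectors allowed by (D1).

Now let $S_j$ be balanced. For each row, an index $\bi\in I[S_j]$ gives two lists of functions, one from the positive variables of $S_j$ and one from the negative ones. The two lists have the same length. Attach the first list to the fixed cell and the second to the moving cell of instance $h$, and keep the element of $\Gamma$ if $x_*\in S_j$. Call the result the \emph{slot} $\pi_h(\bi)$.

Because the lengths agree, all the maps $\pi_h$ are bijections from $I[S_j]$ onto the same set of slots. Moreover, whether $\sigma$ $h$-matches $\bi$ depends only on $\sigma$ and the slot $\pi_h(\bi)$. For each of the $|I[S_j]|/s[S_j]$ slots $\alpha$ that it matches, $\sigma$ stores
\begin{equation}\label{eq:code}
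X_j^\alpha(\sigma)=\sum_{h'\in\{0,1\}^r}\chi_{h'}(\sigma)\,Y_j^{h'}[\pi_{h'}^{-1}(\alpha)],
\qquad \chi_{h'}(\sigma)=\prod_{\rho=1}^r\bar\sigma_{\rho,h'_\rho}.
\end{equation}
Here the bar denotes the first coordinate of a cell, read as an integer in $\{0,\dots,Q-1\}$. The arithmetic in~\eqref{eq:code} is over $\Z$.

\emph{Decoding.} Call $\bi\in I$ \emph{regular} if two conditions hold in every row. First, the $a$ functions of the positive variables have exactly one common zero. Second, the $a-b$ functions of the negative variables have exactly one common zero with any prescribed head. Each condition says that a square matrix is nonsingular. A uniform square matrix over $\F_Q$ is singular with probability at most $2/Q$. So a uniform $\bi$ is regular with probability at least $1-4r/Q\ge1/2$.

Fix $h$ and a regular $\bi$, and consider the points that $h$-match all of $\bi$. Their fixed cells are determined. The syndrome then determines the heads of the moving cells, up to adding one common multiple $\omega e$. The heads determine the moving cells. So there is exactly one such point $\sigma(\omega)$ for each $\omega\in\F_Q$, and the first coordinate of its moving cell in row $\rho$ is $\omega+o_\rho$ for some offset $o_\rho$.

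Let $D=dr$. Since $rD<Q$, there is an $\omega_0$ such that every residue $\omega_0+o_\rho$ lies in $\{0,\dots,Q-1-D\}$. For $\nu=0,\dots,D$, the first coordinates of the moving cells of $\sigma(\omega_0+\nu)$ increase with $\nu$ and do not wrap around. On this range, $\chi_{h'}(\sigma(\omega_0+\nu))$ is an integer polynomial in $\nu$. It is monic of degree $r$ if $h'=h$. Otherwise one of its factors comes from a fixed cell, and its degree is less than $r$.

All these points store the slot $\alpha=\pi_h(\bi)$ of each balanced atom. By~\eqref{eq:code},
\[
X_j^{\alpha}(\sigma(\omega_0+\nu))=\nu^r\,Y_j^h[\bi]+(\text{terms of lower degree in }\nu).
\]
They also store $Y_j^h[\bi]$ itself for each unbalanced atom. The value $f(\nu)$ of $F$ on these stored vectors is therefore a polynomial in $\nu$ of degree at most $D$. Its coefficient of $\nu^D$ is $F(Y_1^h[\bi],\dots,Y^h_\ell[\bi])$. Taking the $D$-th difference gives
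\[
D!\cdot F(Y_1^h[\bi],\dots,Y^h_\ell[\bi])=\sum_{\nu=0}^D(-1)^{D-\nu}\binom D\nu f(\nu),
\]
which is~\eqref{eq:decode} with $Z=D!$.

\emph{Irregular indices.} Choose $C=\lfloor\log_2|I|\rfloor+1=O(r\log Q)$ uniform shifts in $I$. A given $\bi$ is irregular after each of these shifts with probability at most $2^{-C}<1/|I|$. So we can fix $C$ shifts such that every $\bi$ becomes regular after one of them. Take one copy of the construction for each shift, with all indices shifted by it. The sites are the points of all copies. By~\eqref{eq:count} there are $CQ\prod_i s_i$ of them.
\end{proof}

\begin{lemma}\label{lem:product}
Two designs of degree $d$ yield a design of degree $d$ whose parameters $G,P,s_i,|I_i|,Z$ are the products of theirs.
\end{lemma}
\begin{proof}
Instances, indices and sites are pairs. Site $(\sigma,\sigma')$ stores the vectors obtained by applying a combination of $\sigma$ to the first components and a combination of $\sigma'$ to the second components. This gives (D1).

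For (D2), apply the identity of the first design with the second components $(h',\bi')$ held fixed. The combinations chosen in a term do not depend on $(h',\bi')$. So the arguments of this term, as $(h',\bi')$ varies, form an input of the second design. Apply the second identity to each term.
\end{proof}

\subsection{The Coded HyperCube Algorithm}

We next write a block of a sparse relation as a vector on which the $\phi$-sum is a polynomial. Degree $O(t)$ makes the block $n^{1/t}$ times longer. The exponent that a design saves decreases only like $1/\log t$, so a large constant $t$ gives a net gain.

\begin{lemma}[Coded HyperCube]\label{lem:chc}
Fix $q$, $\eta$ and $\zeta\in(0,1)$. There is a constant $c\ge1$ such that the following holds for every fixed integer $t\ge2$, with $\Lambda=c\log_2 t$. Let $G\ge1$, shares $p_i\ge1$ and $L\ge n^{\Omega(1)}$ be polynomially bounded in $n$. Suppose that:
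\begin{enumerate}
\item[(a)] $L\ge G^\Lambda$, and $p_i\ge G^\Lambda$ whenever $\eta_i\ne0$;
\item[(b)] the input is skew-free for $(p_iG^\Lambda)$;
\item[(c)] $p[S_j]\ge n^{1/t}m_j/L$ for balanced atoms, and $p[S_j]\ge G\,n^{1/t}m_j/L$ for the others.
\end{enumerate}
Then there is an $L$-plan of volume $L\,G^{\zeta-1}\prod_i p_i$ that, with high probability, computes the $\phi$-sum grouped by any unbalanced atom.
\end{lemma}

\begin{proof}
Let $d$ be $2t$ times the total arity of the balanced atoms. Apply Lemma~\ref{lem:design} with $r=\lceil c_1\log_2 t\rceil$ and a prime $Q\in(8dr^2,16dr^2]$. Then $\log Q=O(\log t)$. If $c_1$, and then $c$, is large enough in terms of $q,\eta,\zeta$, the parameters of the design satisfy
\begin{equation}\label{eq:params}
P\le G^\zeta\prod_i s_i,\qquad G\,P\,|I|\le G^\Lambda .
\end{equation}
Products preserve these inequalities. Round the $G$ of the statement down to a power $2^{rJ}$. This keeps the hypotheses and changes the volume by a constant factor. We use the $J$-fold product of the design. Since $J=O(\log n)$, all its coefficients have $O(\log n)$ bits.

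\emph{Blocks.} Let $g_i=\lceil p_i/s_i\rceil$. By (a) and~\eqref{eq:params}, we have $p_i\le g_is_i\le2p_i$, and $g_i\ge G$ if $\eta_i\ne0$. Hash $x_i$ into $[g_i]\times I_i$, which has $K_i\le2p_iG^\Lambda$ classes. By (b) and Lemma~\ref{lem:hash}, with high probability each block of $S_j$ fits into $O(\log^k n\cdot m_j/K[S_j])$ positions, one per tuple.

Write each value with $2t$ digits in base $\lceil n^{1/(2t)}\rceil$, and write each digit as a unit vector. Fill unused positions with zeros. A block becomes a $0/1$ vector of length $O(n^{1/t}m_j/K[S_j])$.

\emph{The polynomial.} Given a tuple $\bb$ and a position, the product of $2t|S_j|$ specific entries of this vector indicates whether the position holds $\bb$. Let $M_{j,\bb}$ be the sum of these products over all positions. Define
\[
F(Y_1,\dots,Y_\ell)=\sum_{\ba\in[n]^k}\phi(\ba)\prod_{j=1}^\ell M_{j,\ba|S_j}(Y_j).
\]
On encoded blocks, $F$ is the $\phi$-sum of their join. It is homogeneous of degree $d$ in its balanced arguments.

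\emph{Batches.} Each element of $\prod_i[g_i]$ defines a subproblem whose blocks are indexed by the sets $I[S_j]$. Every answer belongs to exactly one subproblem and one $\bi\in I$. There are at least $G$ subproblems. Divide them into batches of $G$, filling the last batch with empty ones, and let each batch be an input of the design. Create one job for each batch and site. The number of jobs is
\[
O\Big(\frac PG\prod_i g_i\Big)=O\Big(G^{\zeta-1}\prod_i p_i\Big).
\]
By (D1), a job receives $O(n^{1/t}m_j/p[S_j])$ words of a balanced atom, and $G$ times this bound for any other atom. By (c) this is $O(L)$.

\emph{Encoding.} First copy each block to every subproblem that contains it. A batch then has $G|I[S_j]|$ blocks of $S_j$. We claim that this is at most the number of vectors of $S_j$ stored by its sites, so the copies fit in the stated volume. For an unbalanced atom the claim follows from $P\ge s[S_j]$. A balanced atom omits some variable with $\eta_i\ne0$, because $\sum_i\eta_i\ne0$. Thus $P\ge s_i\,s[S_j]\ge G\,s[S_j]$, and the claim follows again.

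Next group the entries by batch, atom and coordinate within the block vector. By~\eqref{eq:params}, each group has at most $L$ inputs and $L$ outputs. So one local step computes all stored vectors.

\emph{Evaluation.} Each job adds up all terms of~\eqref{eq:decode} that belong to its site, over all $h$ and $\bi$. The sum over all jobs is $Z$ times the $\phi$-sum. All numbers have $O(\log n)$ bits, since $d$ is constant.

To group by an unbalanced atom $S_j$, use for each tuple $\bb$ the polynomial $F_\bb$ that keeps only the summands of $F$ with $\ba|S_j=\bb$. A job holds unchanged blocks of $S_j$, and $F_\bb$ vanishes on a block that does not contain $\bb$. So a job outputs at most one number for each tuple of $S_j$ that it received. Sum these numbers by tuple and divide by $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $u$ be the optimal packing, $U$ its set of saturated variables, and $E=\{j:u_j>0\}$. The incidence vectors of the atoms in $E$, restricted to $U$, are linearly independent. Otherwise we could move $u$ slightly in both directions along a dependency and stay feasible, which contradicts uniqueness.

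Choose $j_0$ with $0<u_{j_0}<1$. By independence, there is a rational vector $\hat\eta$ supported on $U$ with $\hat\eta(S_{j_0})=1$ and $\hat\eta(S_j)=0$ for all other $j\in E$. Since the variables of $U$ are saturated,
\[
\sum_i\hat\eta_i=\sum_j u_j\,\hat\eta(S_j)=u_{j_0}>0 .
\]
Let $\eta$ be a positive multiple of $\hat\eta$ with integer entries. The atoms in $E\setminus\{j_0\}$ are balanced. There is at least one, because $S_{j_0}$ alone saturates no variable.

Put $\zeta=(1-u_{j_0})/2$. Fix $\delta_0>0$ smaller than $\lambda$, than $\delta/2$, and than $v_i/2$ for all $x_i\in U$. For an integer $t$, with $\Lambda$ as in Lemma~\ref{lem:chc}, set
\[
\theta=\delta_0/\Lambda,\qquad G=n^\theta,\qquad v'_i=v_i+\theta\hat\eta_i+1/t,\qquad p_i=n^{v'_i}.
\]
As $t$ grows, $\theta\to0$ and $t\theta\to\infty$. Since $G^\Lambda=n^{\delta_0}$, conditions (a) and (b) hold for large $t$.

For (c), the atoms in $E\setminus\{j_0\}$ satisfy $v'(S_j)\ge w_j+1/t$. All other atoms satisfy $v'(S_j)\ge w_j+\theta+1/t$. For $j_0$ this holds by the choice of $\hat\eta$. For $j\notin E$ it holds for large $t$, because $v$ is strict.

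Lemma~\ref{lem:chc} now gives a plan of volume $Ln^{\tau'}$, where
\[
\tau'=\tau+\theta u_{j_0}+k/t-(1-\zeta)\theta=\tau-\zeta\theta+k/t .
\]
For a large constant $t$ we have $\tau'<\tau$. Lemma~\ref{lem:plan} completes the proof.
\end{proof}

\subsection{Lower Bounds}

We show that a non-integral packing is necessary for algorithms of this kind. A \emph{block-linear} algorithm hashes each $x_i$ into some number $K_i$ of classes. It gives each server linear combinations of blocks, each taken within one relation. A combination of blocks of $S_j$ is charged at least $m_j/K[S_j]$ words. We require that, when the blocks are replaced by indeterminates, every monomial $\prod_jY_j[\bi]$ with $\bi\in\prod_i[K_i]$ is a sum, over the servers, of polynomials in the combinations that they hold.

HyperCube is block-linear. So is Coded HyperCube, because the decoding in Lemma~\ref{lem:design} works for every degree up to $d$ with a shorter difference.

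\begin{proposition}\label{prop:lower}
If the atoms $S_j$, $j\in E$, are pairwise disjoint, then a block-linear algorithm with load $L$ needs at least $\prod_{j\in E}(m_j/L)$ servers. In particular, it needs $n^\tau$ servers if~\eqref{eq:lp} has an integral optimal packing.
\end{proposition}
\begin{proof}
Substitute $1$ for the blocks of the atoms outside $E$. In each identity, keep the part that has degree one in every atom of $E$. The contribution of a server then lies in the span of the products of its combinations, one per atom of $E$. This span has dimension at most $\prod_{j\in E}LK[S_j]/m_j$. Since the atoms are disjoint, the identities produce $\prod_{j\in E}K[S_j]$ distinct monomials. Comparing dimensions gives the bound.
\end{proof}

\subsection{Discussion}

The optimal packing is unique unless the weight vector $w$ lies on one of finitely many hyperplanes. Off these hyperplanes, either Theorem~\ref{thm:general} improves on HyperCube, or Proposition~\ref{prop:lower} rules out a block-linear improvement. Table~\ref{tab:classes} lists some queries with equal relation sizes. For odd cycles and Loomis--Whitney joins, an optimal packing saturates every variable and the incidence matrix is invertible, which gives uniqueness.

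\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
Query & Optimal packing & Block-linear gain\\ \hline
Odd cycle $C_k$ & unique, all weights $1/2$ & yes\\
Loomis--Whitney join $LW_k$, $k\ge3$ & unique, all weights $1/(k-1)$ & yes\\
Even cycle, even clique & an integral one exists & no\\
Odd clique $K_k$, $k\ge5$ & not unique, none integral & open\\ \hline
\end{tabular}
\caption{General $\phi$-sums on relations of equal size, skew-free with a polynomial margin.}
\label{tab:classes}
\end{table}

\section{Worst-Case Algorithms}\label{sec:worst}

We now allow arbitrary skew, and turn to counting.

\begin{theorem}\label{thm:cycles}
Fix an odd $k\ge3$ and $\gamma\in(0,1)$. There is an $\eps=\Omega_k(1/\log(2/\gamma))$ with the following property. For $m^\gamma\le p\le m$ and every input with relations of size at most $m$, the number of answers of $C_k$ through each input tuple can be computed with high probability in $O(1)$ rounds with load $O(m/p^{2/k+\eps})$.
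\end{theorem}

One more sum by key gives the total count, the Boolean query, and the projection onto any subset of an atom. For the triangle these are all the proper projections.

We prove the theorem for plans. Rename the values of each variable by rank, so that $n=2m$. For a job size $L$, put
\[
g=\sqrt{m/L},\qquad \xi=\min\{g,L\},\qquad \Delta=\xi^{1/300}.
\]
HyperCube with all shares equal to $g$ has volume $Lg^k$, up to logarithmic factors.

\begin{proposition}\label{prop:cycles}
For odd $k\ge3$ and $m^\gamma\le L\le m^{1-\gamma}$, the counts of Theorem~\ref{thm:cycles} are computed with high probability by an $L$-plan of volume $Lg^k/\xi^{\beta}$, where $\beta=\Omega_k(1/\log(2/\gamma))$.
\end{proposition}

Call a value of $x_i$ \emph{heavy} if it occurs more than $m/(g\Delta)$ times in one of the two relations that contain $x_i$, and \emph{light} otherwise. Each variable has at most $2g\Delta$ heavy values. We partition the answers into $k+1$ classes: those with only light values, and, for each $i$, those whose first heavy value is at $x_i$. Each class is the output of $C_k$ on a subset of the input, and we count each class separately.

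\subsection{Light Values}

By rotating the cycle, it is enough to group by $S_k$. Take $\eta_i=(-1)^{i+1}$. Since $k$ is odd, $\sum_i\eta_i=1$, and every atom except $S_k$ is balanced. Apply Lemma~\ref{lem:chc} with $\zeta=1/4$ and
\[
G=\Delta^{1/(2\Lambda)},\qquad p_i=g\,n^{1/t}\,G^{\eta_i/2}.
\]
We choose $t$ so that $n^{k/t}\le G^{1/8}$. Since $G\ge m^{\gamma/(1200\Lambda)}$ and $\Lambda=O_k(\log t)$, some $t=O_k(\gamma^{-2})$ works. Then $\Lambda=O_k(\log(2/\gamma))$.

Condition (a) holds because $G\le G^\Lambda=\Delta^{1/2}$ and $\Delta\le\min\{g,L\}$. For (b), note that $p_iG^\Lambda\le g\Delta$. A light value has at most $m/(g\Delta)$ extensions, and a full tuple has $1\le L/\Delta^2=m/(g\Delta)^2$. For (c), we have $p[S_j]=n^{2/t}m/L$ for $j<k$, and $p[S_k]$ is $G$ times larger.

The volume is therefore
\[
L\,G^{-3/4}\cdot g^kn^{k/t}G^{1/2}\le Lg^k/G^{1/8}=Lg^k/\xi^{1/(4800\Lambda)} .
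\]
It remains to handle each heavy class with volume $Lg^k/\Delta$.

\subsection{Heavy Values in Longer Cycles}

Let $k\ge5$, and let $x_i$ be the heavy variable. Make one copy of the input for each of its at most $2g\Delta$ values, and fix $x_i$ to that value in the copy. This cuts the cycle into a path. With $O(k)$ sums by key we obtain, for every value of every variable, the number of partial paths that reach it from each end. The number of answers through a tuple is a product of two such numbers. The volume is $mg\Delta=Lg^3\Delta\le Lg^k/\Delta$.

\subsection{Heavy Values in Triangles}\label{sec:heavy}

For $k=3$ the previous method is too expensive. Write the query as $R(x,y),S(y,z),T(x,z)$, where $y$ has at most $2g\Delta$ values. Our target volume is $Lg^3/\Delta=mg/\Delta$.

Call a value of $x$ \emph{rich} if it occurs at least $g/\Delta$ times in $R$. Define rich values of $z$ in the same way from $S$. If $(x,z)\in T$ has an endpoint that is not rich, pair it with the fewer than $g/\Delta$ values of $y$ adjacent to that endpoint, and look up the third tuple. This lists all such triangles with volume $mg/\Delta$.

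Each of $x$ and $z$ has at most $m\Delta/g$ rich values. On these values we store $R$ and $S$ as dense $0/1$ matrices, with at most $2m\Delta^2$ entries each. The relation $T$ may still be very sparse, so we cannot compress a sum of its blocks. We need an identity in which each entry of $T$ occurs in few terms. The following one is a part of the tensor square of Sch\"onhage's identity~\cite{Sch81}; compare~\cite{AVW26}.

\begin{lemma}\label{lem:sch}
There is an identity of trilinear forms
\[
\sum_{h\in\{0,1\}}\ \sum_{x,z\in[16]}\ \sum_{y\in[15]^2}R^h_{xy}S^h_{yz}T^h_{xz}
=\sum_{\nu=1}^{257^2}\tilde R_\nu\tilde S_\nu\tilde T_\nu ,
\]
where $\tilde R_\nu,\tilde S_\nu,\tilde T_\nu$ are integer linear forms in the variables $R$, $S$ and $T$ respectively. Each variable $T^h_{xz}$ occurs in $257$ of the forms.
\end{lemma}
\begin{proof}
Let $\Omega=[16]^2\cup\{*\}$. Put $\kappa(*)=-1$ and $\kappa=1$ elsewhere. For functions on $\Omega$, let $\langle f,f'\rangle=\sum_\sigma\kappa(\sigma)f(\sigma)f'(\sigma)$. Let $\alpha_x$ be the indicator of row $x$ together with $*$, and $\beta_z$ the indicator of column $z$ together with $*$. For $y=(y_1,y_2)$, let
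\[
\alpha'_y=\mathbf 1_{(y_1,y_2)}-\mathbf 1_{(16,y_2)},\qquad
\beta'_y=\mathbf 1_{(y_1,y_2)}-\mathbf 1_{(y_1,16)} .
\]
Then $\langle\alpha_x,\beta_z\rangle=\langle\alpha'_y,\beta_z\rangle=\langle\alpha_x,\beta'_y\rangle=0$. Also $\langle\alpha'_y,\beta'_{y'}\rangle$ is $1$ if $y=y'$ and $0$ otherwise. For $\nu=(\sigma,\sigma')\in\Omega^2$, define
\begin{align*}
\tilde R_\nu&=\sum_{x,y}\big(\alpha_x(\sigma)\alpha'_y(\sigma')R^0_{xy}+\alpha'_y(\sigma)\alpha_x(\sigma')R^1_{xy}\big),\\
\tilde S_\nu&=\sum_{y,z}\big(\beta_z(\sigma)\beta'_y(\sigma')S^0_{yz}+\beta'_y(\sigma)\beta_z(\sigma')S^1_{yz}\big),\\
\tilde T_\nu&=\kappa(\sigma')T^0_\sigma+\kappa(\sigma)T^1_{\sigma'},\qquad\text{where }T^h_*=0 .
\end{align*}
Fix $\sigma=(x,z)$. As functions of $\sigma'$, the form $\tilde R$ is $\sum_yR^0_{xy}\alpha'_y$ plus a combination of the $\alpha_{x'}$, and $\tilde S$ is $\sum_yS^0_{yz}\beta'_y$ plus a combination of the $\beta_{z'}$. The coefficient of $T^0_{xz}$ on the right side is their pairing, which equals $\sum_yR^0_{xy}S^0_{yz}$. The case $h=1$ is symmetric.
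\end{proof}

Let $G=2^J$ be the largest power of two with $G^{17}\le\xi$. The $J$-th tensor power of the identity handles $G$ instances of dimensions $16^J\times225^J\times16^J$ with $257^{2J}$ terms. Each variable of $T$ occurs in $257^J$ terms. The identity holds coefficient by coefficient. So it remains true when the variables are matrix blocks and the product of three blocks is $\sum_{x,y,z}R_{xy}S_{yz}T_{xz}$. Set
\[
c_x=\left\lceil g\Delta^2G^{1/2}/16^J\right\rceil,\qquad
c_y=\left\lceil gG^{-1/2}/225^J\right\rceil .
\]
Since $g\ge G^{17}$, both quantities inside the ceilings are at least $G$.

Split the rich values of $x$, and those of $z$, into $c_x16^J$ equal groups. Split the values of $y$ into $c_y225^J$ equal groups. Pad with zeros where needed. The groups have sizes $O(L/(\Delta G^{1/2}))$ and $O(\Delta G^{1/2})$ respectively, so a block of $R$ or $S$ has $O(L)$ entries.

This gives $c_x^2c_y\ge G$ subproblems, which we process in batches of $G$. There is one job for each batch and term. It receives the dense blocks $\tilde R_\nu$ and $\tilde S_\nu$, and the list of signed entries of $T$ that occur in $\tilde T_\nu$. Both $257^2/(16^2\cdot225)$ and $257/225$ are less than $2^{1/5}$. So the number of jobs is
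\[
O\big(c_x^2c_y\,257^{2J}/G\big)=O\big(g^3\Delta^4G^{-3/10}\big),
\]
and the total length of the lists is at most
\[
m\,c_y\,257^J=O\big(mg\,G^{-3/10}\big).
\]
If a list is longer than $L$, cut it into pieces of length at most $L$ and give each piece its own copy of the two dense blocks. This adds $O(g^3G^{-3/10})$ jobs. Since $G^{3/10}=\Omega(\xi^{3/170})=\Omega(\Delta^5)$, the volume is $Lg^3/\Delta$.

We encode the dense blocks coordinate by coordinate, as in Lemma~\ref{lem:chc}. For one batch, relation and coordinate there are $7200^J$ inputs and $257^{2J}$ outputs. As $7200^J\le257^{2J}\le G^{17}\le L$, this is a local step within the same volume.

The number of triangles through a tuple is the partial derivative of $\sum R_{xy}S_{yz}T_{xz}$ with respect to the entry of that tuple. Each job outputs the derivatives of its own sum with respect to the $O(L)$ numbers it received. By the chain rule, we obtain the counts for all three relations by adding over pieces, applying the transposed encoding, and adding over copies. This again has the same volume. The proof of Proposition~\ref{prop:cycles} is complete.

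\begin{proof}[Proof of Theorem~\ref{thm:cycles}]
Take $L=m/p^{2/k+\eps}$ with $\eps\le1/12$. Then $m^{1/4}\le L\le m^{1-2\gamma/k}$, so Proposition~\ref{prop:cycles} applies with $\gamma/(2k)$ in place of $\gamma$. Also $\xi\ge p^{1/(2k)}$. The volume is at most $Lp^{1+k\eps/2-\beta/(2k)}$, which is at most $pL$ for $\eps=\min\{1/12,\beta/k^2\}$. Apply Lemma~\ref{lem:plan}.
\end{proof}

\section{Applications to the External Memory Model}\label{sec:em}

In the external memory model~\cite{AV88}, a machine has $W$ words of internal memory, and one I/O transfers $B$ consecutive words to or from disk. Enumerating the triangles of a graph, with the three edges of each triangle together in memory at some time, takes $\Theta((m/W)^{3/2}W/B)$ I/Os~\cite{PS14}. The corresponding lower bound for $C_k$ is $\Omega((m/W)^{k/2}W/B)$. Indeed, there can be $\Omega(m^{k/2})$ answers, and the tuples available during $W/B$ consecutive I/Os form only $O(W^{k/2})$ of them.

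Beame, Koutris and Suciu~\cite{BKS16} turned tuple-based MPC algorithms into external memory algorithms by running the servers one after another. Our algorithms are not tuple-based, but the same simulation applies to plans.

\begin{theorem}\label{thm:em}
Fix an odd $k\ge3$ and $\gamma>0$. There is an $\eps>0$ such that, if $m^\gamma\le W\le m^{1-\gamma}$ and $B\le\sqrt W$, the number of answers of $C_k$ through each input tuple can be computed with high probability using $O\big((m/W)^{k/2-\eps}\,W/B\big)$ I/Os.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:cycles} with $\gamma/2$ in place of $\gamma$, and with $L$ a small constant fraction of $W$. Since $\xi=m^{\Omega(1)}$, the volume is $V=O(W(m/W)^{k/2-\eps})$ for some $\eps>0$.

A sort costs $O((V/B)\log_{W/B}V)=O(V/B)$ I/Os, and a prefix sum costs one scan. For a local step, sort by key and load the jobs in turn. Each job needs only $O(L)$ words of workspace. Its coefficients are products of entries of constant-size tables, and its sums range over polynomially many terms, which it can enumerate with $O(1)$ counters.
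\end{proof}

\section{Conclusion}

The worst-case optimal load for listing a triangle or an odd cycle query is not optimal for counting its answers, or for deciding whether one exists. More generally, on data that is skew-free with a polynomial margin, a unique non-integral optimal packing always leaves room for coding.

The main open question is the true exponent for counting triangles. We know of no lower bound beyond the trivial one of order $m/p$. It is also open whether $\eps$ in Theorem~\ref{thm:cycles} can be made independent of $\gamma$. Finally, Proposition~\ref{prop:lower} rules out block-linear improvements for the $4$-cycle, so an algorithm that beats $m/\sqrt p$ there would need a different idea.

\appendix
\section{Proof of the Bound on Block Sizes}\label{app:hash}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
Fix a block of $S_j$, let $X$ be its size, and put $z=2^km_j/K[S_j]$. By assumption, a tuple over $U\subseteq S_j$ has at most $z\,K[S_j\setminus U]$ extensions. Taking $U=S_j$ gives $z\ge1$, so there are polynomially many blocks.

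The moment $\mathbb E[X^s]$ is the sum, over all sequences of $s$ tuples, of the probability that they all fall into the block. Fix a prefix of the sequence. Classify the next tuple by the set $U$ of variables on which it repeats a value from the prefix. There are at most $(s-1)^{|U|}$ choices for its projection onto $U$, and each has at most $z\,K[S_j\setminus U]$ extensions. An extension whose other values are all new falls into the block with conditional probability $1/K[S_j\setminus U]$.

Summing over $U$, each tuple of the sequence contributes a factor of at most $s^kz$. Hence $\mathbb E[X^s]\le(s^kz)^s$, and $X>2s^kz$ has probability at most $2^{-s}$. Take $s=\Theta(\log n)$ and a union bound over the blocks.
\end{proof}

\end{document}
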